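# How Precisely Can a Learning Path Be Measured? Near-Minimax Estimation of the Length of Occupancy Measure Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The Effort of Sequential Learning (ESL) of a reinforcement learning algorithm is built from the Wasserstein length $C$ of the path traced by its occupancy measures. For $N$ updates and $M$ rollouts per policy, the existing guarantee for estimating $C$ is of order $N/\sqrt M$. We show that the same rollouts, together with the action probabilities of the policies, give expected error
$$O\Big(\mathcal E\sqrt{Q\min\{N,\,SA\log(SA)\}/M}\Big).$$
Here $S$ and $A$ count states and actions, $\mathcal E$ depends only on the ground metric, and $Q\le N$ is a quadratic variation of the policy sequence. The bound holds for every $M\ge1$, without a coverage assumption, a horizon factor or a lower-order term. The worst-case rate therefore falls to $\sqrt{N/M}$. Furthermore, $Q$ is controlled by the horizon times $C$, so the number of rollouts per policy needed to estimate ESL to a given relative accuracy does not grow with $N$. Finally, we prove a minimax lower bound that matches up to a factor $\log^2(SA)$, for every state metric, under explicit conditions on the horizon, the sample size and the action metric.

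## 1 Introduction

Nkhumise et al. (2024) proposed to compare Reinforcement Learning (RL) algorithms through the occupancy measures $v_{\pi_0},\dots,v_{\pi_N}$ of the policies produced during training. Their indices rest on the path length
$$C=\sum_{k=0}^{N-1}\mathcal W_1(v_{\pi_k},v_{\pi_{k+1}}),$$
which has to be estimated from $M$ rollouts of each policy. Their main guarantee (Proposition 4) concerns the plug-in estimator, which substitutes empirical occupancy measures. It bounds the expected error by
$$\frac{2N\mathcal E_2}{\sqrt M}+N\gamma^{T+1}D. \tag{1}$$
Here $\mathcal E_2$ is a geometric constant and $D$ is the diameter of the state-action space. The second term arises only when discounted rollouts are cut at time $T$.

The factor $N$ is costly, since their experiments reach more than 20,000 updates. It also cannot be removed by a better analysis of the plug-in estimator. Consider two equally likely absorbing initial states and a policy that never changes. Then $C=0$, but every step is charged its sampling noise, and the estimate is of order $N/\sqrt M$.

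We overcome this with two observations. *First*, the likelihood ratio of a rollout under two policies does not involve the dynamics. The *change* in occupancy measure can thus be estimated directly, with noise that shrinks with the update. *Second*, all the policies act in one environment, so the transitions recorded for one can be replayed for another. Only $SA$ transition laws are shared among them, so few policies can be short of data.

**Contributions.** *1. A Sharper Error Bound.* We replace the factor $N$ in the first term of (1) by a constant times $\sqrt{Q\min\{N,SA\ln(2SA)\}}$, where $Q\le N$ (Theorem 1). For a fixed state-action space and horizon $H$, the rates compare as follows.

| Policy sequence | Bound (1) | Theorem 1 |
|---|---|---|
| Arbitrary | $N/\sqrt M$ | $\sqrt{N/M}$ |
| Path of length $C$ | $N/\sqrt M$ | $\sqrt{HC/M}$ |
| Softmax, logit steps $O(1/N)$ | $N/\sqrt M$ | $\sqrt{H/(NM)}$ |

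*2. A Guarantee for Replay.* The main technical step bounds how long a replay of the pooled transitions lasts (Proposition 3). It assumes nothing about the dynamics and has no dependence on the horizon, not even a logarithmic one.

*3. Relative Accuracy for ESL.* We estimate ESL to a prescribed relative error with $M$ independent of $N$ (Corollary 1).

*4. Optimality.* We give a nearly matching lower bound (Theorem 2). We also show that an estimator that ignores the action probabilities can improve the rate $N/\sqrt M$ by at most a factor of order $\sqrt{\ln N}$ (Proposition 4).

## 2 Preliminaries

The letter $c$ denotes positive universal constants, which may differ between occurrences.

**Markov Decision Processes.** The state and action spaces $\mathcal S,\mathcal A$ are finite, of sizes $S,A$. The initial law $\mu$ and the time-homogeneous transition kernel $\mathcal T$ are unknown. Policies are stationary and Markov, and may be deterministic. The space $\mathcal S\times\mathcal A$ carries a metric $d$ with diameter $D>0$ and smallest positive distance $d_{\min}$.

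**Occupancy Measure.** Let $\tau\ge0$ be an independent random time, and write $\omega_t=\mathbb P(\tau=t)$. A *rollout* is a sequence $h=(s_0,a_0,\dots,s_\tau,a_\tau)$. Its law under $\pi$ is $P_\pi$, and its last state is $s(h)$. The occupancy measure $v_\pi$ is the law of $(s_\tau,a_\tau)$, and $u_\pi$ is the law of $s_\tau$. Thus $v_\pi=u_\pi\otimes\pi$, where $(\zeta\otimes\pi)(s,a)=\zeta(s)\pi(a|s)$.

Taking $\tau$ uniform on $\{0,\dots,H-1\}$ gives the finite-horizon measure. A rollout is then obtained by cutting a recorded episode at a uniform time. Taking $\omega_t=(1-\gamma)\gamma^t$ gives the discounted measure, for which we put $H=1/(1-\gamma)$. In both settings,
$$\mathbb P(\tau\ge t)\le H\omega_t\quad\text{for all }t. \tag{2}$$

**Wasserstein Distance.** Fix $z_0\in\mathcal S\times\mathcal A$. For a signed measure $\xi$, define the seminorm
$$\|\xi\|=\sup\Big\{\sum_z f(z)\xi(z): f\text{ is 1-Lipschitz},\ f(z_0)=0\Big\}.$$
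It is the value of a linear program. By Kantorovich–Rubinstein duality, $\|v-v'\|=\mathcal W_1(v,v')$ for probability measures $v,v'$ (Villani, 2009).

**Geometric Constant.** Let $\mathcal K(r)$ be the largest number of state-action pairs with distinct states and mutual distances greater than $r$. Set
$$\mathcal E=\int_0^D\sqrt{\mathcal K(r)}\,dr,\qquad\text{so that}\qquad D\le\mathcal E\le D\sqrt S.$$
In the Euclidean setting of (1), $\mathcal E$ is at most the explicit value given there for $\mathcal E_2$. In the plane, $\mathcal E=O(D\ln(2S))$ (Appendix A.1).

**Estimation Problem.** We condition on the training run, so that $\pi_0,\dots,\pi_N$ are fixed. The data are $M$ fresh, independent rollouts of each policy. The estimator may evaluate $\pi_k(a|s)$, which is its only input beyond those of the plug-in estimator. We write $y_k=\mathcal W_1(v_{\pi_k},v_{\pi_{k+1}})$, so that $C=\sum_{k<N}y_k$.

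## 3 Policy Updates as Reweighted, Replayed Rollouts

### 3.1 Quadratic Variation of a Policy Trajectory

For two policies $\pi,\pi'$, write $P=P_\pi$, $P'=P_{\pi'}$ and $\bar P=(P+P')/2$. On the support of $\bar P$, define
$$\beta(h)=\frac{P'(h)-P(h)}{P'(h)+P(h)}=\frac{\prod_t\pi'(a_t|s_t)-\prod_t\pi(a_t|s_t)}{\prod_t\pi'(a_t|s_t)+\prod_t\pi(a_t|s_t)}\in[-1,1].$$
The dynamics cancel, so $\beta$ is computable.

**Definition 1 (Quadratic Variation).** Let $\Delta(\pi,\pi')=\mathbb E_{\bar P}[\beta^2]$, the Le Cam divergence of the two rollout laws. The quadratic variation of the policy trajectory is $Q=\sum_{k<N}\Delta_k$, where $\Delta_k=\Delta(\pi_k,\pi_{k+1})$.

**Proposition 1 (Properties of $Q$).** *For all $\pi,\pi'$,*
$$\Delta(\pi,\pi')\le\min\Big\{1,\ \frac{2H}{d_{\min}}\mathcal W_1(v_\pi,v_{\pi'}),\ H\,\mathbb E_{s\sim u_\pi}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi'(\cdot|s)\big)\Big\}.$$
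*In particular, $Q\le\min\{N,\,2HC/d_{\min}\}$.* (Proof in Appendix A.2)

For example, suppose that each update moves every logit of a softmax policy by at most $\lambda/N$. Hoeffding's lemma bounds each KL divergence by $\lambda^2/(2N^2)$, so $Q\le H\lambda^2/(2N)$.

### 3.2 Estimating a Single Update

Given rollouts $h_1,\dots,h_m$, define the *update estimate*
$$Y=\Big\|\frac1m\sum_{i=1}^m\delta_{s(h_i)}\otimes\big[(1+\beta(h_i))\pi'-(1-\beta(h_i))\pi\big]\Big\|. \tag{3}$$

**Proposition 2 (Error for One Update).** *If $h_1,\dots,h_m$ are independent and their laws average to $\bar P$, then*
$$\Big(\mathbb E\big|Y-\mathcal W_1(v_\pi,v_{\pi'})\big|^2\Big)^{1/2}\le24\,\mathcal E\sqrt{\Delta(\pi,\pi')/m}.$$
(Proof in Appendix A.3)

### 3.3 Replaying the Policy Datasets

To enlarge $m$, we use the queue-based evaluator of Mandel et al. (2016). Go through all $M(N+1)$ recorded rollouts in a fixed order. Append each initial state to an initial queue. For each transition $(s,a,s')$, append $s'$ to a queue labelled $(s,a)$. There are $Z=SA+1$ queues.

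**Definition 2 (Replay for Update $k$).** Rewind all queues, and generate rollouts one after another as follows. Choose $\pi_k$ or $\pi_{k+1}$ by a fair coin, draw $\tau$, and run the chosen policy. Each initial state or next state is the first unread entry of the relevant queue. Halt at the first attempt to read an exhausted queue. The number of completed rollouts is denoted $m_k$.

**Proposition 3 (Length of the Replays).** *There are deterministic numbers $w_k>0$ such that, for all $k<N$ and all integers $m\ge1$,*
$$\mathbb P(m_k<m)\le3(mw_k)^{3/4},\qquad\text{and}\qquad\sum_{k<N}w_k\le\frac{4Z\ln(8eZ)}{M}.$$
(Proof in Appendix A.4)

The bound on $\sum_kw_k$ does not grow with $N$. A typical update therefore receives at least of order $NM/(Z\ln Z)$ rollouts, compared with the $2M$ recorded for it.

## 4 Estimation Guarantees

### 4.1 Length of the trajectory

Our estimator is $\hat C=\sum_{k<N}\hat y_k$, with $\hat y_k$ defined as follows.

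- If $N\le SA\ln(2SA)$, apply (3) to the $2M$ recorded rollouts of $\pi_k$ and $\pi_{k+1}$.
- Otherwise, run the replay for update $k$. If $m_k<3$, set $\hat y_k=0$. If $m_k\ge3$, let $j$ be the largest integer with $3\cdot2^j\le m_k$. Apply (3) to each of the first three blocks of $2^j$ rollouts, and take the median.

The estimator needs no knowledge of $Q$, $C$ or $w_k$. It solves at most $3N$ linear programs.

**Theorem 1 (Upper Bound on Estimation Error).** *For every MDP, metric and policy sequence, and all $N,M\ge1$,*
$$\mathbb E|\hat C-C|\le\sum_{k<N}\mathbb E|\hat y_k-y_k|\le c\,\mathcal E\sqrt{\frac{Q\,\min\{N,\ SA\ln(2SA)\}}{M}}. \tag{4}$$
*This holds for any law of $\tau$. In the finite-horizon and discounted settings, it implies*
$$\mathbb E|\hat C-C|\le c\,\mathcal E\sqrt{\frac{\min\{N,\ HC/d_{\min}\}\cdot\min\{N,\ SA\ln(2SA)\}}{M}}. \tag{5}$$
(Proof in Appendix A.5)

Bounding both minima in (5) by $N$ recovers the first term of (1), up to a constant. Bounding them by their second entries eliminates $N$. In particular, for a fixed state-action space and horizon, one rollout per policy gives vanishing relative error as $C\to\infty$.

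### 4.2 Effort of Sequential Learning

The ESL of a training run is $\eta=C/L$, where $L=\mathcal W_1(v_{\pi_0},v_{\pi_N})>0$. Let $\hat L$ be the estimate (3) for the pair $\pi_0,\pi_N$, computed from their recorded rollouts. Put $\hat\eta=\hat C/\hat L$, with any value if $\hat L=0$.

**Corollary 1 (Relative Error of ESL).** *Let $\epsilon,\alpha\in(0,1)$. Then $|\hat\eta-\eta|\le\epsilon\eta$ with probability at least $1-\alpha$, provided that*
$$M\ge\frac{c\,\mathcal E^2H}{d_{\min}\epsilon^2\alpha^2}\max\Big\{\frac{SA\ln(2SA)}{C},\ \frac1L\Big\}.$$
(Proof in Appendix A.6)

Since $C\ge L$, a single value of $M$ suffices for all policy sequences with the same endpoints.

### 4.3 When discounted rollouts are truncated

Geometrically stopped rollouts incur no truncation error. If the recorded episodes instead end at a fixed time $T$, we apply our estimator with $\tau$ conditioned on $\tau\le T$, and multiply the result by $1-\gamma^{T+1}$.

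**Corollary 2 (Truncated Rollouts).** *The expected error of this estimate is at most the right side of (4) plus $N\gamma^{T+1}D$.* (Proof in Appendix A.6)

## 5 Optimality of the Guarantees

The following bound concerns the single number $C$. It therefore also applies to estimators whose errors cancel across updates.

**Theorem 2 (Lower Bound on Estimation Error).** *Let $d=d_{\mathcal S}+d_{\mathcal A}$ be the sum of a state metric and an action metric. Let $S\ge4$, $A\ge2$, $N\ge2$ and $\mathbb P(\tau\ge\log_2S)\ge1/2$. Suppose that $\mathcal S$ contains $K\ge2$ states at mutual distance at least $r>0$. Let $0<q\le N$ satisfy*
$$Mq\ge K\min\{N,SA\}\ln(SA). \tag{6}$$
*Then there are deterministic policies $\pi_0,\dots,\pi_N$ and a family of MDPs, all with $Q\le q$, such that every estimator $\tilde C$ satisfies, on some member of the family,*
$$\mathbb E|\tilde C-C|\ge c\,r\sqrt K\,\sqrt{\frac{q\min\{N,SA\}}{M\ln(SA)}}.$$
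*The estimator may know the policies and observe unstopped episodes. In the finite-horizon setting, if (6) holds with $M/H^2$ in place of $M$, the family can be chosen with $C\le qD\log_2(S)/H$.* (Proof in Appendix A.8)

Let $\mathcal G$ be the largest value of $r\sqrt K$ available in $\mathcal S$. Suppose that the diameter of $\mathcal A$ is at most the smallest distance between states, as in a gridworld with unit distance between actions. Then $\mathcal E\le(2+\ln S)\mathcal G$ (Appendix A.1). Under the hypotheses of Theorem 2 for the maximizing $r$ and $K$, the minimax error over instances with $Q\le q$ is therefore
$$\mathcal G\sqrt{q\min\{N,SA\}/M}$$
up to a factor $O(\ln^2(SA))$. This factor is uniform in $N$, $M$, $H$, $q$ and the state metric. The last sentence of Theorem 2 shows that the factor $H$ in (5) is also necessary, already when $D/d_{\min}$ is bounded.

Access to the action probabilities is necessary too.

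**Proposition 4 (Estimators That Ignore the Policies).** *Take one state, two actions at distance $r$, and $H=1$. Let $N\ge2$ and $M\ge\ln N$. Every estimator that sees only the rollouts has expected error at least $c\,rN/\sqrt{M\ln N}$ on some policy sequence.* (Proof in Appendix A.7)

## 6 Related Works

The estimation problem, ESL and the bound (1) are due to Nkhumise et al. (2024). We know of no later improvement of (1) in its dependence on $N$. Several of our tools come from other problems, as we now explain.

In statistical optimal transport, Weed & Bach (2019) and Sommerfeld et al. (2019) bound the error of empirical measures by multiscale arguments. Lemma 1 below is a weighted version of that argument. Minimax estimation of one distance from samples is studied by Jiao et al. (2018), Niles-Weed & Rigollet (2022) and Kato & Wang (2026). By Proposition 4, no estimator based on samples alone can reach the rate of Theorem 1. *Our gain comes from the environment that the measures share.*

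In policy evaluation, Fonteneau et al. (2013) assemble artificial rollouts from recorded transitions. Mandel et al. (2016) introduce the queues that we use, and Tang et al. (2022) give an episodic version. Wang et al. (2020) use trajectory synthesis to obtain logarithmic dependence on the horizon. Dann et al. (2023) and Chen et al. (2025) evaluate many policies at once, and Narang et al. (2024) estimate differences between policies. These last four works choose what data to collect, and they aim at values or at a good policy. *We keep the data fixed and bound the total Wasserstein error by the quadratic variation.* The final summation in Proposition 3 resembles the counting behind coverability (Xie et al., 2023). We apply it to Laplace transforms of visit counts, which avoids both the horizon and any minimum sample size.

The weights $1\pm\beta$ are the balance heuristic of Veach & Guibas (1995), and the median device goes back to Nemirovsky & Yudin (1983). Our lower bound combines moment matching (Lepski et al., 1999; Cai & Low, 2011), tree-shaped MDPs (Domingues et al., 2021), and the matching construction of Khan et al. (2019).

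## 7 Discussion and Future Works

The error in measuring a learning path is governed by how much the policy moves, and additional updates also supply additional data. Theorems 1 and 2 quantify this up to logarithms of $SA$.

Our results have limitations. They concern finite spaces, and we do not determine the minimax rate when (6) fails. The constant in the replay analysis is large, and we have not evaluated the estimator empirically. The stepwise bound (4) controls the length of every subset of updates, but it does not identify which updates approach the optimal policy. The Optimal Movement Ratio of Nkhumise et al. requires that information, and a guarantee for it remains open.

## Appendix A: Theoretical Analysis

### A.1 The Geometric Constant

Let $\mathcal S\times\mathcal A\subset\mathbb R^B$ be Euclidean, and put $R=2\sqrt BD$. Partition an enclosing cube of side $D$ into cubes of diameter at most $r$. This gives $\mathcal K(r)\le\min\{S,(R/r)^B\}$ for $r\le D$. Splitting the integral at $RS^{-1/B}$ yields
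$$\mathcal E\le\sqrt2D(2+\ln S)\quad(B=2),\qquad \mathcal E\le6\sqrt BD\,S^{1/2-1/B}\quad(B\ge3).$$
The values that Nkhumise et al. give for $\mathcal E_2$ are, respectively, $4\sqrt2D(2+\frac12\log_2(SA))$ and at least $8\sqrt BD(SA)^{1/2-1/B}$. Both are larger.

Under the condition on the action metric in Section 5, $d\le2d_{\mathcal S}$ on pairs with distinct states. Hence $D\le2\mathcal G$, and $\sqrt{\mathcal K(r)}\le\min\{\sqrt S,2\mathcal G/r\}$ for $r\le D$. Integrating gives $\mathcal E\le(2+\ln S)\mathcal G$.

### A.2 Proof of Proposition 1

Write $u,v$ and $u',v'$ for the measures of $\pi$ and $\pi'$. Put $\bar u=(u+u')/2$, $\bar\pi=(\pi+\pi')/2$ and $e(s)=\mathrm{TV}(\pi(\cdot|s),\pi'(\cdot|s))$. We have
$$v'-v=\bar u\otimes(\pi'-\pi)+(u'-u)\otimes\bar\pi,$$
and $|u'(s)-u(s)|\le\sum_a|v'(s,a)-v(s,a)|$. Isolating the first term on the right and summing absolute values over $a$ gives
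$$\bar u(s)e(s)\le\sum_a|v'(s,a)-v(s,a)|. \tag{7}$$

Since $|\beta|\le1$, we have $\Delta\le\mathbb E_{\bar P}|\beta|=\mathrm{TV}(P,P')\le1$.

Next, run both policies with the same $\tau$, the same states and maximally coupled actions until their actions first differ. By (2),
$$\mathrm{TV}(P,P')\le\sum_t\mathbb P(\tau\ge t)\,\mathbb E_\pi e(s_t)\le H\,\mathbb E_ue.$$
The same holds with $u'$, and hence with $\bar u$. By (7), $\mathbb E_{\bar u}e\le2\,\mathrm{TV}(v,v')\le2\mathcal W_1(v,v')/d_{\min}$. This proves the second bound.

Finally,
$$\Delta=\frac12\sum_h\frac{(P'-P)^2}{P'+P}\le\sum_h\big(\sqrt{P'}-\sqrt P\big)^2\le\mathrm{KL}(P\|P').$$
The chain rule and (2) give the third bound. ∎

### A.3 Proof of Proposition 2

**Lemma 1.** *Let $(s_i,X_i)$, $i\le m$, be independent pairs in $\mathcal S\times\mathbb R$ with $\frac1m\sum_i\mathbb EX_i^2\le\sigma^2$. Put $\zeta=\frac1m\sum_iX_i\delta_{s_i}$. For every fixed policy $\pi$,*
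$$\big(\mathbb E\|(\zeta-\mathbb E\zeta)\otimes\pi\|^2\big)^{1/2}\le4\mathcal E\sigma/\sqrt m.$$

*Proof.* Every policy is a convex combination of deterministic policies, so by Minkowski's inequality we may take $\pi$ deterministic. Then $\xi=(\zeta-\mathbb E\zeta)\otimes\pi$ is supported on the graph $G$ of $\pi$, whose points have distinct states.

Let $r_j=2^{-j}D$, and let $G_j$ be a maximal subset of $G$ with mutual distances greater than $r_j$. Then $|G_j|\le\mathcal K(r_j)$, and $G_{j^*}=G$ for some $j^*$. By maximality, we can map each point of $G_j$ to a point of $G_{j-1}$ within distance $2r_j$. Set $\xi_{j^*}=\xi$, and let $\xi_{j-1}$ be the image of $\xi_j$ under this map. With $|\cdot|_1$ denoting the $\ell_1$ norm,
$$\|\xi_j-\xi_{j-1}\|\le2r_j|\xi_j|_1,\qquad\|\xi_0\|\le r_0|\xi_0|_1.$$

The entries of $\xi_j$ are the masses that $\zeta-\mathbb E\zeta$ assigns to the cells of a fixed partition of $\mathcal S$. By independence, their variances sum to at most $\sigma^2/m$. Cauchy–Schwarz gives $\mathbb E|\xi_j|_1^2\le\mathcal K(r_j)\sigma^2/m$. Therefore
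$$(\mathbb E\|\xi\|^2)^{1/2}\le\frac{\sigma}{\sqrt m}\sum_{j\ge0}2r_j\sqrt{\mathcal K(r_j)}\le\frac{4\mathcal E\sigma}{\sqrt m},$$
where the last step uses that $\mathcal K$ is nonincreasing. ∎

Let $\hat\xi$ be the signed measure inside (3). Since $(1+\beta)\bar P=P'$ and $(1-\beta)\bar P=P$, we have $\mathbb E\hat\xi=v'-v$. Thus $|Y-\mathcal W_1(v,v')|\le\|\hat\xi-\mathbb E\hat\xi\|$.

Choose policies $\pi^+,\pi^-$ with $\pi'-\pi=e\,(\pi^+-\pi^-)$. A summand of $\hat\xi$ with last state $s$ equals
$$2\beta\,\delta_s\otimes\bar\pi+e(s)\,\delta_s\otimes\pi^+-e(s)\,\delta_s\otimes\pi^-.$$
By (7),
$$\bar u(s)e(s)\le\sum_{h:\,s(h)=s}|P'(h)-P(h)|=2\,\mathbb E_{\bar P}\big[|\beta|\mathbf 1\{s(h)=s\}\big].$$
So $e(s)\le2\,\mathbb E_{\bar P}[|\beta|\mid s(h)=s]$ whenever $\bar u(s)>0$, and Jensen's inequality gives $\mathbb E_{\bar u}e^2\le4\Delta$. Lemma 1 now applies to each of the three terms with $\sigma=2\sqrt\Delta$. Adding the three bounds gives the constant 24. ∎

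### A.4 Proof of Proposition 3

**A Common Probability Space.** For each queue $z$, take an infinite table of independent draws from its law, which is $\mu$ or $\mathcal T(\cdot|s,a)$. Generate the recorded rollouts by reading these tables in order. This produces the correct law, because an unread entry is independent of everything seen so far. Queue $z$ consists of the first $n_z$ entries of its table, where $n_z$ is random.

Define the *ideal replay* for update $k$ by running Definition 2 on the infinite tables, with auxiliary randomness independent of the tables and the data. For the same reason, its rollouts are i.i.d. with law $(P_{\pi_k}+P_{\pi_{k+1}})/2$. The actual replay returns the first $m_k$ of them. Let $U_z$ count the reads of table $z$ in the first $m$ ideal rollouts. Then
$$\{m_k<m\}=\bigcup_z\{U_z>n_z\}. \tag{8}$$
The variables $U_z$ and $n_z$ are dependent. We will use only their marginal laws.

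**A Threshold for Each Queue.** Fix $\epsilon\in(0,1]$, and put $\lambda=\ln(eZ/\epsilon)$. Let $L_{j,z}$ be the number of reads of $z$ in one rollout of $\pi_j$. Define
$$\varphi_{j,z}(\theta)=\mathbb E\big[1-e^{-\theta L_{j,z}}\big],\qquad\varphi_{j,z}(\infty)=\mathbb P(L_{j,z}>0),\qquad\Phi_z=M\sum_{j=0}^N\varphi_{j,z}.$$
The function $\Phi_z$ is continuous and nondecreasing on $[0,\infty]$, and $\Phi_z(0)=0$.

If $\Phi_z(\infty)\le\lambda$, set $\theta_z=\infty$. Then
$$\mathbb P(U_z>n_z)\le\mathbb P(U_z>0)\le m(\varphi_{k,z}+\varphi_{k+1,z})(\theta_z).$$

Otherwise, choose $\theta_z\in(0,\infty)$ with $\Phi_z(\theta_z)=\lambda$. Independence of the recorded rollouts gives
$$\mathbb P(n_z<1/\theta_z)\le e\,\mathbb Ee^{-\theta_zn_z}=e\prod_{j=0}^N\big(1-\varphi_{j,z}(\theta_z)\big)^M\le e^{1-\lambda}=\epsilon/Z.$$
Markov's inequality and the subadditivity of $x\mapsto1-e^{-\theta_zx}$ give
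$$\mathbb P(U_z>1/\theta_z)\le\frac{\mathbb E[1-e^{-\theta_zU_z}]}{1-1/e}\le m(\varphi_{k,z}+\varphi_{k+1,z})(\theta_z).$$
If $U_z>n_z$, one of these two events occurs.

Put $w_k(\epsilon)=\sum_z(\varphi_{k,z}+\varphi_{k+1,z})(\theta_z)$. It is positive, since the initial queue is always read. The thresholds $\theta_z$ depend on neither $k$ nor $m$. Using (8), we obtain
$$\mathbb P(m_k<m)\le\epsilon+m\,w_k(\epsilon),\qquad\sum_{k<N}w_k(\epsilon)\le\frac2M\sum_z\Phi_z(\theta_z)\le\frac{2Z\ln(eZ/\epsilon)}M. \tag{9}$$

**Combining the Levels.** Let $w_k=\sum_{i\ge0}2^{-i}w_k(8^{-i})$. By (9),
$$\sum_kw_k\le\frac{2Z}{M}\sum_{i\ge0}2^{-i}\big(\ln(eZ)+i\ln8\big)=\frac{4Z\ln(8eZ)}M.$$
With $x=mw_k$, (9) also gives $\mathbb P(m_k<m)\le8^{-i}+2^ix$ for every $i\ge0$. The claim is trivial if $x\ge1$. If $x<1$, take the smallest $i$ with $16^{-i}\le x$. Then $8^{-i}\le x^{3/4}$ and $2^i\le2x^{-1/4}$, so the probability is at most $3x^{3/4}$. ∎

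### A.5 Proof of Theorem 1

If $N\le SA\ln(2SA)$, Proposition 2 and Cauchy–Schwarz give
$$\sum_k\mathbb E|\hat y_k-y_k|\le24\mathcal E\sum_k\sqrt{\Delta_k/(2M)}\le17\mathcal E\sqrt{NQ/M}.$$

Now let $N>SA\ln(2SA)$, and fix $k$. The difficulty is that the sample size $m_k$ depends on the replayed rollouts.

Put $a_j=24\mathcal E\sqrt{\Delta_k}\,2^{-j/2}$. For $j\ge0$, let $Y_j$ be the median of the estimates (3) from the first three blocks of $2^j$ *ideal* rollouts. The blocks are independent, and the median deviates by more than $x$ only if two of the estimates do. Proposition 2 and Markov's inequality thus yield
$$\mathbb P(|Y_j-y_k|>x)\le3(a_j/x)^4.$$
Consequently, for any event $F$,
$$\mathbb E\big[|Y_j-y_k|\mathbf 1_F\big]\le\int_0^\infty\min\{\mathbb P(F),3(a_j/x)^4\}\,dx\le2a_j\,\mathbb P(F)^{3/4}. \tag{10}$$
Set $Y_{-1}=0$. The final bound in (10) also holds for $j=-1$, because
$$y_k\le D\,\mathrm{TV}(P_{\pi_k},P_{\pi_{k+1}})\le D\sqrt{\Delta_k}\le a_{-1}.$$

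Let $F_j$ be the event that the estimator selects level $j$, with $F_{-1}=\{m_k<3\}$. On $F_j$ we have $\hat y_k=Y_j$ and $m_k<6\cdot2^j$. Write $x_j=6\cdot2^jw_k$. Proposition 3 and (10) give
$$\mathbb E|\hat y_k-y_k|\le48\,\mathcal E\sqrt{6\Delta_kw_k}\sum_{j\ge-1}x_j^{-1/2}\min\big\{1,\,3x_j^{9/16}\big\}.$$
The $x_j$ double at each step, so the sum is at most
$$3\sum_{x_j\le1}x_j^{1/16}+\sum_{x_j>1}x_j^{-1/2}\le\frac3{1-2^{-1/16}}+\frac1{1-2^{-1/2}}<75.$$
By Cauchy–Schwarz and Proposition 3,
$$\sum_k\mathbb E|\hat y_k-y_k|\le c\,\mathcal E\Big(Q\sum_kw_k\Big)^{1/2}\le c\,\mathcal E\sqrt{\frac{Q\,SA\ln(2SA)}M}.$$
This proves (4) without using (2). Proposition 1 then gives (5). ∎

### A.6 Proofs of Corollaries 1 and 2

**Corollary 1.** Propositions 1 and 2 give $\mathbb E|\hat L-L|\le24\mathcal E\sqrt{HL/(d_{\min}M)}$. Together with (5), the condition on $M$ makes the expected relative errors of $\hat C$ and $\hat L$ at most $\epsilon\alpha/6$ each. By Markov's inequality, both relative errors are at most $\epsilon/3$ with probability at least $1-\alpha$. On that event,
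$$|\hat\eta/\eta-1|\le\frac{2\epsilon/3}{1-\epsilon/3}\le\epsilon.\qquad∎$$

**Corollary 2.** Put $g=\gamma^{T+1}$, and mark the quantities for the conditioned time by $\circ$. Then $v_\pi=(1-g)v_\pi^\circ+g\,v_\pi^{\rm tail}$ for a probability measure $v_\pi^{\rm tail}$. Hence $|y_k-(1-g)y_k^\circ|\le gD$. Moreover, $(1-g)\Delta_k^\circ=\mathbb E_{\bar P}[\beta^2\mathbf 1\{\tau\le T\}]\le\Delta_k$, so $(1-g)\sqrt{Q^\circ}\le\sqrt Q$. Applying (4) to the conditioned time completes the proof. ∎

### A.7 A Moment-Matching Lemma and Proof of Proposition 4

We use Lemma 1 of Cai & Low (2011), combined with Bernstein's estimate for polynomial approximation of $|t|$, which is quoted there. It states the following. For every even $\ell\ge2$, there are two probability measures on $[-1,1]$ whose moments agree up to order $\ell$ and whose means of $|t|$ differ by some $g\ge c_0/\ell$, where $c_0>0$ is universal. The next lemma adapts their Gaussian argument to random signs.

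**Lemma 2.** *Let $\theta\in[-1,1]^n$ be unknown, and let $\rho_i\in(0,1]$ be known. One observes a variable $V$, whose law does not depend on $\theta$, and which determines counts $\nu_1,\dots,\nu_n$. Each count is binomial with mean at most $\bar\nu$, where $\bar\nu\ge\ln(2n)$. Given $V$, one observes $\nu_i$ signs of mean $\rho_i\theta_i$ for each $i$, all independent. Then every estimator of $F(\theta)=\frac1n\sum_i|\theta_i|$ has expected error at least $c/\sqrt{\bar\nu\ln(2n)}$ at some $\theta$ with $\max_i|\theta_i|\le\sqrt{\ln(2n)/\bar\nu}$.*

*Proof.* Let $\ell$ be the smallest even integer with $\ell\ge\log_2(4n)$, and put $\epsilon^2=\ell/(4e\bar\nu)\le\ln(2n)/\bar\nu$. Form two hypotheses by drawing the $\theta_i/\epsilon$ independently from one or the other of the two measures above.

Relative to the uniform law, $\nu$ signs of mean $b$ have density $\sum_{I\subseteq[\nu]}b^{|I|}\prod_{j\in I}x_j$. These monomials are orthonormal, and the moments of the two measures differ by at most 2. Given $V$, the two laws of the $i$th group of signs are therefore at total variation distance at most
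$$\Big(\sum_{l>\ell}\binom{\nu_i}{l}\epsilon^{2l}\Big)^{1/2}.$$
For $l>\ell$, we have $\mathbb E\binom{\nu_i}l\epsilon^{2l}\le(\bar\nu\epsilon^2)^l/l!\le4^{-l}$. Summing over $i$ and applying Jensen's inequality, the two laws of all the observations are at distance at most $n2^{-\ell}\le1/4$.

The means of $F$ under the two hypotheses differ by $g\epsilon$, and its variances are at most $\epsilon^2/n$. For $n$ above a universal $n_0$, Chebyshev's inequality places $F$ within $g\epsilon/4$ of its mean with probability at least $7/8$. Consider the test that selects the mean nearest to the estimate. Its two error probabilities sum to at least $3/4$. Thus, under one of the hypotheses, the estimate misses $F$ by at least $g\epsilon/4$ with probability at least $1/4$. Its expected error is then at least $g\epsilon/16\ge c/\sqrt{\bar\nu\ln(2n)}$.

For $n\le n_0$, compare $\theta=0$ with $\theta=(\epsilon,\dots,\epsilon)$, where now $\epsilon^2=1/(4n\bar\nu)$. The KL divergence is at most $n\bar\nu\epsilon^2=1/4$, so the total variation distance is below $1/2$. One of the two expected errors is therefore at least $\epsilon/4$, which suffices. ∎

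**Proposition 4.** Let $n=\lfloor N/2\rfloor$. For $i\le n$, let $\pi_{2i-1}$ play the first action with probability $(1+\theta_i)/2$. Let all other policies be uniform. Then $C=rnF(\theta)$, and Lemma 2 applies with $\nu_i=\bar\nu=M$. ∎

### A.8 Proof of Theorem 2

**Matched States.** Let $K'=\max\{1,\lfloor K/4\rfloor\}$, so that $K/8\le K'\le K/2$ and $2K'\le S/2$. Choose a set $U$ of $2K'$ of the separated states. Let $\{x_i,x_i'\}_{i\le K'}$ be a perfect matching of $U$ with minimum total length, and put $d_i=d_{\mathcal S}(x_i,x_i')\ge r$. As shown by Khan et al. (2019), the transport norm on $\mathcal S$ satisfies, for all real $t_i$,
$$\Big\|\sum_it_i(\delta_{x_i}-\delta_{x_i'})\Big\|=\sum_i|t_i|d_i. \tag{11}$$
To see this, rename the points so that $t_i\ge0$, and send mass $t_i$ from $x_i$ to $x_i'$. Permuting the destinations produces another perfect matching, which is no shorter. The plan is thus cyclically monotone, and hence optimal.

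**The MDPs.** Put $b=\lfloor\log_2S\rfloor-2$. Outside $U$, choose $2^{b+1}\le S/2$ states to form a sink and a complete binary tree of depth $b$. All states outside the tree are absorbing. The initial state is the root with probability $p=q/N$, and the sink otherwise.

Fix an action $a_0$. At an internal node, $a_0$ moves left and every other action moves right. There are $2^b(A-1)\ge SA/16$ pairs consisting of a leaf and an action other than $a_0$. Set
$$N'=\lfloor(N+1)/3\rfloor\ge N/4,\qquad J=\min\{N',2^b(A-1)\},\qquad R=\lfloor N'/J\rfloor.$$
Then
$$\min\{N,SA\}/16\le J\le\min\{N,SA\},\qquad N/8\le RJ\le N.$$
Select $J$ of these pairs, denoted $(s^j,a^j)$. For $\theta\in[-1,1]^{J\times K'}$ and $\rho_i=r/d_i$, let
$$\mathcal T(x_i|s^j,a^j)=\frac{1+\rho_i\theta_{ji}}{2K'},\qquad\mathcal T(x_i'|s^j,a^j)=\frac{1-\rho_i\theta_{ji}}{2K'}.$$
Every other leaf-action pair leads to a uniform state of $U$.

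**The Policies.** The $j$th *reference* policy moves to $s^j$, and plays $a_0$ at all leaves and absorbing states. Its rollout law does not depend on $\theta$. The $j$th *test* policy differs from it only by playing $a^j$ at $s^j$. For each $j$, list the triple (reference, test, reference) $R$ times. Then repeat the last policy until there are $N+1$ policies. All of them agree at the sink, so $\Delta_k\le p$ and $Q\le q$.

**The Path Length.** Let $\bar\omega=\mathbb P(\tau>b)\ge1/2$. The occupancy measures of the $j$th test and reference policies differ by
$$p\,\omega_b\big(\delta_{(s^j,a^j)}-\delta_{(s^j,a_0)}\big)+\frac{p\bar\omega}{2K'}\sum_i\rho_i\theta_{ji}\big(\delta_{(x_i,a_0)}-\delta_{(x_i',a_0)}\big).$$
The first term has zero state marginal, and the second has zero action marginal. For a sum metric, $\mathcal W_1$ is at least the distance between the state marginals plus the distance between the action marginals. The triangle inequality gives the reverse bound here. By (11), the distance is exactly
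$$p\,\omega_b\,d_{\mathcal A}(a^j,a_0)+\frac{p\bar\omega r}{2K'}\sum_i|\theta_{ji}|. \tag{12}$$
This step occurs $2R$ times for each $j$, and all other steps join two reference policies. With $n=JK'$, it follows that
$$C=C_0+RJp\bar\omega r\,F(\theta),\qquad RJp\bar\omega r\ge qr/16,$$
where $C_0$ does not depend on $\theta$.

**The Data.** Let $V$ record all the episodes, with $x_i$ and $x_i'$ identified for every $i$. Its law does not depend on $\theta$. The number of episodes of test policy $j$ that are seen to enter $\{x_i,x_i'\}$ is binomial, with mean at most
$$RMp/K'\le\bar\nu:=Mq/(JK').$$
Given $V$, each such episode reveals one independent sign of mean $\rho_i\theta_{ji}$, and the data contain nothing else. By (6), $\bar\nu\ge2\ln(SA)\ge\ln(2n)$. Lemma 2 therefore gives, for some $\theta$,
$$\mathbb E|\tilde C-C|\ge c\,qr\sqrt{\frac{JK'}{Mq\ln(SA)}}\ge c\,r\sqrt K\sqrt{\frac{q\min\{N,SA\}}{M\ln(SA)}}.$$

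**Short Paths.** In the finite-horizon setting, suppose that (6) holds with $M/H^2$ in place of $M$. Lemma 2 then needs only parameters with $|\theta_{ji}|\le1/H$, and we restrict the family to these. The distance (12) is at most $2pD/H$. Two reference policies have the same state-action law at every time after $b$, so their distance is at most $pD(b+1)/H$. Summing over the $N$ steps gives $C\le qD(b+2)/H\le qD\log_2(S)/H$. ∎
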